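# Global convergence of observer-based state and wave speed estimation from one designed experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the wave speed and the initial state of a wave equation in a bounded domain of dimension $d\ge2$ from one velocity record, taken in an arbitrarily thin layer along the whole boundary. The unknowns range over prescribed convex compact sets of smooth functions. The speed equals one in the layer, and the true speed lies in a prescribed compact set of nontrapping speeds. Arbitrary contrast and caustics are allowed. We construct a time interval and a load in the layer, independent of the true pair, for which the output error of the observer with colocated feedback satisfies a tangential cone condition on the whole admissible set. The true pair is then the only stationary point of the noise-free cost. A constrained Gauss–Newton method and a projected back and forth nudging method converge to it from every admissible initial guess. Noise of size $\delta$, measured with one time derivative, causes an error $O(\delta^\alpha)$ for every $\alpha<1$. For the unweighted cost our load is large compared with the initial state. With a suitable weight it can be arbitrarily small.

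*Keywords: joint state and parameter estimation, back and forth nudging, wave speed, global convergence*

*2020 AMS subject classification: 93B30, 35R30, 93B53*

## 1. Introduction

This paper concerns the global convergence of observer-based methods that estimate a coefficient together with the initial state. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain, and let $\omega=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<r_0\}$ for any $r_0>0$. Let $\chi\in C^\infty(\overline\Omega)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $\omega$. The system is

$$
\begin{cases}
\rho_*u_{tt}-\Delta u=f+\eta\quad\text{in }Q=(0,T)\times\Omega,\\
y=\chi u_t+\nu,\\
(u,u_t)(0)=\zeta_* .
\end{cases}\tag{1.1}
$$

All equations in $\Omega$ carry the homogeneous Dirichlet condition. The load $f$ is known, $\eta$ and $\nu$ are noise terms, and $\rho_*^{-1/2}$ is the wave speed. The unknown is $\theta_*=(\rho_*,\zeta_*)$.

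For a candidate $\theta=(\rho,\zeta)$ and a gain $\kappa\ge0$, the observer with colocated feedback is

$$
\rho\hat u_{tt}-\Delta\hat u=f+\kappa\chi(y-\chi\hat u_t),\qquad(\hat u,\hat u_t)(0)=\zeta. \tag{1.2}
$$

Its residual and cost are

$$
r(\theta)=y-\chi\hat u_t,\qquad J(\theta)=\|Wr(\theta)\|^2, \tag{1.3}
$$

where the weight $W$ is a bounded operator from $L^2(Q)$ to a Hilbert space. The main case is $W=I$.

Apart from a Tikhonov term, the cost with $W=I$ is the one studied by Aalto [1]. Building on [21], he minimizes it by alternating back and forth nudging (BFN) with Gauss–Newton steps. For bilinear problems he shows local attractivity of the minimizer, assuming that the gain and the residual are small and that the parameter perturbs the generator by a bounded operator. This leaves open whether the record determines the unknowns, whether they can be found without a good first guess, and what happens for a coefficient in the principal part. For the wave speed, the second question is the cycle skipping problem.

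We answer these questions for (1.1) with a suitably designed load supported in $\omega$. The admissible pairs form a convex compact set $\mathcal K$ of smooth functions, which may be infinite-dimensional. Only the true speed has to be nontrapping. Theorem 4.1 gives one load for which the noise-free residual vanishes only at $\theta_*$ and

$$
\big\|W\big(r(\tilde\theta)-r(\theta)-r'(\theta)(\tilde\theta-\theta)\big)\big\|\le\tfrac15\big(\|Wr(\theta)\|+\|Wr(\tilde\theta)\|\big)\qquad\text{for all }\theta,\tilde\theta\in\mathcal K .
$$

Theorem 4.2 deduces that $\theta_*$ is the only stationary point of $J$ on $\mathcal K$. From every starting point in $\mathcal K$, Gauss–Newton converges superlinearly, and projected BFN with a small step converges faster than any negative power of the iteration number. Both methods tolerate noise without a stopping rule.

The load has two parts. Finitely many narrow beams control $h=\rho-\rho_*$ in a space $H^{-m}$, up to the compact error $\|h\|_{H^{-m-1}}$. On a bounded set of smooth functions, $\|h\|_{L^\infty}^2$ is bounded by the same compact error. Thus the nonlinearity is a compact perturbation even when $h$ is large. Finitely many slow probes respond almost linearly to $h$, and they absorb both terms at once.

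The record length and the load come from compactness arguments, and we give no bounds on their size. We make no claim for arbitrary loads.

BFN was introduced in [3] and analyzed in [23]; its relation to output error minimization is studied in [2]. Globally convergent algorithms based on Carleman weights are known for the potential [5] and for the principal coefficient [6]. They need known, nondegenerate initial data throughout the domain and a convexity condition. See also [17] for a potential and a point source. Without a load, the linearized recovery of speed and initial state is unstable [25], and the recent joint stability results [10, 20] impose structural conditions linking the unknowns. For a system initially at rest, one pseudorandom source determines the scattering relation [15], and stability from the full Dirichlet-to-Neumann map holds under a convex foliation condition [26]. We know of no earlier global convergence theorem for a multidimensional wave speed with unknown initial state and with sources and sensors confined to a boundary layer.

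Several ingredients of the proof are known. The description of single scattering by Fourier integral operators is due to Beylkin [7] and Rakesh [22]. A frequency gap is used in [27] to control returning rays in a negative Sobolev norm, for nontrapping speeds and multifrequency far-field data. Appendix A uses this mechanism for finitely many beams in a medium that is already in motion. Linearization at low frequency goes back to Lavrent'ev [18], and low frequencies are a standard practical remedy for cycle skipping [8]. The completeness of products of harmonic functions is Calderón's [9]; see [19] for its use for wave speeds. The tangential cone condition is from [14], the interpolation of quadratic remainders from [24], and the passage from Hölder stability to convergence rates from [11].

## 2. Background and preliminary results

Put $D=\Omega\setminus\omega$, $\mathcal H^s=\mathscr D((-\Delta)^{s/2})$ and $\mathcal X^s=\mathcal H^{s+1}\times\mathcal H^s$, with negative orders defined by duality. We write $\|\cdot\|_s$ for the norm of $\mathcal H^s$, $\|\cdot\|_\infty$ for the supremum norm, and $\mathbf v=(v,v_t)$. A function norm without subscript is the space-time $L^2$ norm on the interval under consideration.

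For functions supported in $D$, $\|\cdot\|_s$ is equivalent to the usual Sobolev norm. Smooth functions that are constant near $\partial\Omega$ are multipliers on every $\mathcal H^s$. We fix a real $\chi_1\in C_c^\infty(\Omega)$ equal to one near $D$.

**Assumption 2.1.**

- **A1** $\mathcal P$ is a convex compact subset of $C^\infty(\overline\Omega)$ consisting of positive functions equal to one on $\omega$.
- **A2** $\mathcal Z$ is a convex compact subset of $\bigcap_s\mathcal X^s$.
- **A3** $\mathcal P_*\subset\mathcal P$ is closed, and each $\rho\in\mathcal P_*$ is nontrapping: every geodesic of $\rho\,dx^2$ starting in $\Omega$ reaches $\partial\Omega$.

These assumptions hold throughout, and $\kappa$ is fixed. The admissible set is $\mathcal K=\mathcal P\times\mathcal Z$, and the true pair lies in $\mathcal P_*\times\mathcal Z$. All constants are uniform over these sets. By A1, the operators $-\rho^{-1}\Delta$ generate the same scale $\mathcal H^s$, with uniformly equivalent norms.

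### 2.1. Observers and the BFN method

Let $P_\rho=\rho\partial_t^2+\kappa\chi^2\partial_t-\Delta$. If $P_\rho v=F$, the energy inequalities for $v$ and $v_t$ give

$$
\begin{aligned}
\sup_t\|\mathbf v(t)\|_{\mathcal X^0}&\le C\big(\|\mathbf v(0)\|_{\mathcal X^0}+\|F\|_{L^1L^2}\big),\\
\sup_t\|v_{tt}(t)\|_0&\le C\big(\|\mathbf v(0)\|_{\mathcal X^1}+\|F(0)\|_0+\|F_t\|_{L^1L^2}\big).
\end{aligned}\tag{2.1}
$$

Here $C$ does not depend on the length of the interval. The linearization of the residual is

$$
r'(\theta)(k,z)=\chi v_t,\qquad P_\rho v=k\hat u_{tt},\quad\mathbf v(0)=-z. \tag{2.2}
$$

If $f,y\in H^1(0,T;L^2)$, it is bounded on $\mathcal H^d\times\mathcal X^0$, uniformly in $\theta\in\mathcal K$. This follows from (2.1) and $\mathcal H^d\subset L^\infty$.

The backward observer, written in the original time variable, is

$$
\rho\check u_{tt}-\Delta\check u=f-\kappa\chi(\check y-\chi\check u_t),\qquad\check{\mathbf u}(T)=\hat{\mathbf u}(T), \tag{2.3}
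$$

where $\check y=y+2(W^*W-I)r(\theta)$. For $W=I$ this is the usual backward sweep of BFN. The two sweeps together give the exact gradient in both unknowns.

**Lemma 2.1.** *With $q=\check u-\hat u$,*

$$
\kappa J'(\theta)(k,z)=\iint_Qk\,\hat u_{tt}\,q_t-\big\langle(q(0),\rho q_t(0)),z\big\rangle_{\mathcal X^0}.
$$

*Proof.* Subtracting (1.2) from (2.3) gives $\rho q_{tt}-\kappa\chi^2q_t-\Delta q=-2\kappa\chi W^*Wr$ and $\mathbf q(T)=0$. With $v$ from (2.2),

$$
\frac d{dt}\int_\Omega(\rho q_tv_t+\nabla q\cdot\nabla v)=\int_\Omega\big(k\hat u_{tt}q_t-2\kappa(W^*Wr)\chi v_t\big).
$$

Integrate over $(0,T)$ and use $J'=2\langle Wr,Wr'\,\cdot\,\rangle$. ∎

### 2.2. Preliminary results

We first need observability in weak norms. Below, $H^{-n}(0,\tau;\mathcal H^{-n})$ is the dual of $H_0^n(0,\tau;\mathcal H^n)$.

**Lemma 2.2.** *There is $\tau>0$ such that for each $n\in\mathbb N$ there are $N$ and $C$ with*

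$$
\|\mathbf v(0)\|_{\mathcal X^{-N}}\le C\|\chi v_t\|_{H^{-n}(0,\tau;\mathcal H^{-n})}
$$

*for all $\rho\in\mathcal P_*$ and all finite energy solutions of $\rho v_{tt}=\Delta v$.*

*Proof.* Let $\chi_0$ be smooth, equal to one near $\partial\Omega$ and zero near $D$. By A3 and compactness, there is $\tau_0$ such that every geodesic meets the interior of $\{\chi_0=1\}$ within time $\tau_0/4$, for all $\rho\in\mathcal P_*$. For each such $\rho$, the geometric control theorem [4] gives

$$
\|\mathbf v(0)\|_{\mathcal X^0}\le C\|\chi_0v_t\|_{L^2((0,\tau_0)\times\Omega)}. \tag{2.4}
$$

The constant is uniform. Otherwise there are $\rho_j\to\rho$ in $\mathcal P_*$ and solutions $v_j$ of unit energy with $\chi_0\partial_tv_j\to0$. Every weak limit vanishes by (2.4) for $\rho$, so $v_j\to0$ in $L^2$. Multiplying the equation by $\chi_0^2v_j$ and a time cutoff shows that $\chi_0\nabla v_j\to0$ locally in time. The microlocal defect measure [13] of $\nabla_{t,x}v_j$ in $(0,\tau_0)\times\Omega$ is carried by the characteristic set and is transported along the rays of $\rho$. It therefore vanishes for $t$ near $\tau_0/2$. This contradicts conservation of energy.

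Take $\tau=\tau_0+1$ and $N=3n+1$. Let $\ell$ be the $N$-fold convolution power of $e^{-t}\mathbf 1_{[0,1/N]}$. Then $\ell\in H_0^{3n}(0,1)$ and $|\hat\ell(\lambda)|\ge c(1+|\lambda|)^{-N}$ on $\mathbb R$. The function $V(t)=\int\ell(s)v(t+s)\,ds$ solves the wave equation, and the spectral theorem gives $\|\mathbf v(0)\|_{\mathcal X^{-N}}\le C\|\mathbf V(0)\|_{\mathcal X^0}$.

For $0\le i\le2n$, the norm of $\chi\partial_t^{i+1}V$ in $L^2(0,\tau_0;\mathcal H^{-n})$ is bounded by the right side of the claim. Let $\chi',\chi''$ be cutoffs like $\chi_0$, with $\chi''=1$ near $\operatorname{supp}\chi'$. Any solution $U$ satisfies $\Delta(\chi'U)=\chi'U_{tt}+[\Delta,\chi']\chi''U$, and so

$$
\|\chi'U\|_{s+1}\le C\big(\|\chi''U_{tt}\|_s+\|\chi''U\|_s\big).
$$

Applying this $n$ times with nested cutoffs bounds $\|\chi_0V_t\|$. Now apply (2.4) to $V$. ∎

**Lemma 2.3.** *Let $T_0\ge\tau$, and let $f\in H^1(0,T_0;L^2)$ vanish near $t=0$ and near $[0,T_0]\times D$. For each $n\in\mathbb N$ there is $N$, and for each $M$ there is $C$, such that the following holds. Let $\rho\in\mathcal P_*$, let $\rho u_{tt}-\Delta u=f$ with $\|\mathbf u(0)\|_{\mathcal X^{n+1}}\le M$, and let $h$ be smooth with support in $D$.*

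*(a) If $p$ is smooth and vanishes near $t=T_0$, then*

$$
\Big|\iint hu_{tt}p\Big|\le C\|h\|_{-n}\|p\|_{H^N((0,T_0)\times\Omega)}.
$$

*(b) If $w$ is a finite energy solution of $P_\rho w=hu_{tt}+G$ with $G\in L^2$, then*

$$
\|\mathbf w(0)\|_{\mathcal X^{-N}}+\|w\|_{H^{-N}(0,T_0;\mathcal H^{-N})}\le C\big(\|\chi w_t\|+\|G\|+\|h\|_{-n}\big).
$$

*Proof.* (a) It suffices to bound $\int u_{tt}p\,dt$ in $H^n$ near $D$. For $t$ near zero, $u_{tt}(t)$ is bounded in $\mathcal H^n$. We may thus assume that $p$ has compact support in time. Near $D$ we have $\Delta u=\rho\partial_t^2u$. Interior elliptic regularity and induction bound $u$ in $H^{-2j}(0,T_0;H^{2j}(D_j))$ for every $j$, where $D_j$ is a neighborhood of $D$. Take $2j\ge n$.

(b) Write $w=w^1+w^2+w^3$. The three terms solve the undamped equation with sources $0$, $hu_{tt}$ and $G-\kappa\chi^2w_t$, and only $w^1$ has nonzero initial data. The energy inequality bounds $w^3$.

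For a smooth test function $g$ with values in $\bigcap_s\mathcal H^s$, solve $\rho p_{tt}-\Delta p=g$ with zero final data. Then $\iint w^2g=\iint hu_{tt}p$. By (a), the norm of $w^2$ in $H^{-N_1}(0,T_0;\mathcal H^{-N_1})$ is at most $C\|h\|_{-n}$ for some $N_1$. This bounds $\chi w_t^1=\chi(w-w^2-w^3)_t$ in a weak norm, and Lemma 2.2 bounds $\mathbf w(0)$ and $w^1$. ∎

Let $H_1,H_2,\dots$ be a basis of the real harmonic polynomials, and put $\phi_i=\chi_1H_i$. Then $\Delta\phi_i\in C_c^\infty(\omega)$.

**Lemma 2.4.** *For every $m$ and $\mu>0$ there are $n$ and $C$ such that, for all smooth $h$ supported in $D$,*

$$
\|h\|_{-m-1}\le\mu\|h\|_{-m}+C\sum_{i,j\le n}\Big|\int h\phi_i\phi_j\Big|.
$$

*Proof.* Otherwise there are $h_n$ with $\|h_n\|_{-m-1}=1$ and $\|h_n\|_{-m}\le1/\mu$, for which the sum is at most $1/n$. A subsequence converges in $\mathcal H^{-m-1}$ to a nonzero distribution $h$, supported in $D$, that annihilates every $H_iH_j$.

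Given $\xi\in\mathbb R^d$, choose $\xi'\perp\xi$ of the same length. The powers of $(i\xi\pm\xi')\cdot x$ are harmonic. Hence $h$ annihilates $e^{(i\xi+\xi')\cdot x}e^{(i\xi-\xi')\cdot x}=e^{2i\xi\cdot x}$. So $h=0$, a contradiction. ∎

## 3. Linear parameter estimation

The observer error solves a wave equation with source $hu_{tt}$, where $u$ is the true wave. In this section we regard $u$ as given and estimate $h$, without knowing the initial data of the error.

### 3.1. Excitation by beams

**Theorem 3.1.** *There are $T_b\ge\tau$, a load $f^b\in C_c^2((0,T_b)\times\omega)$ and integers $m$, $N$, $s_0\ge m+2$, all independent of $\mathcal Z$, such that for each $M$ there is $C$ with the following property. Let $\rho\in\mathcal P_*$, and let $\rho u_{tt}-\Delta u=f^b$ on $(0,T_b)$ with $\|\mathbf u(0)\|_{\mathcal X^{s_0}}\le M$. Let $h$ be real, smooth and supported in $D$. Then every finite energy solution of $P_\rho w=hu_{tt}+G$ with $G\in L^2$ satisfies*

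$$
\|h\|_{-m}+\|\mathbf w(0)\|_{\mathcal X^{-N}}\le C\big(\|\chi w_t\|+\|G\|+\|h\|_{-m-1}\big).
$$

The proof is in Appendix A. Its idea is that a wave of frequency $\lambda$, reflected straight back, detects $h$ at frequency $2\lambda$. The incident and reflected rays may also cross elsewhere, and these crossings could cancel the signal. In a nontrapping medium they involve only frequencies of $h$ below $2q\lambda$, for some $q<1$. Their contribution in $H^{-m}$ therefore carries a factor $q^m$.

We fix $m,N,s_0$ from now on. We take $N$ so large that Lemma 2.3(b) also holds with $f=0$, $T_0=\tau$ and $n=m+1$.

### 3.2. Excitation by slow probes

Let $\epsilon$ be small, and consider an interval $[0,T]$ with $T\le2/\epsilon$. We write $F=\mathcal S_s(a)$ if

$$
\|\partial_t^jF(t)\|_s\le C_j\,a\,\epsilon^j\qquad\text{for all }j\ge0\text{ and all }t.
$$

We call such an $F$ *negligible* on a subinterval if these norms are $O(a\epsilon^l)$ there, for every $l$.

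**Lemma 3.1.** *Let $\rho\in\mathcal P$ and $s\ge0$, and let $F=\mathcal S_s(a)$ vanish near $t=0$. The solution of $P_\rho v=F$ with zero initial data satisfies*

$$
v=(-\Delta)^{-1}F+\mathcal S_{s+2}(a\epsilon).
$$

*It is negligible in $\mathcal H^{s+2}$ wherever $F$ is negligible. The same holds without damping, and for the formal adjoint $P_\rho^*$ with time reversed.*

*Proof.* The energy inequality for $\partial_t^{j+1}v$ gives $\|\partial_t^{j+1}v\|_0+\|\partial_t^{j+2}v\|_0\le Ca\epsilon^j$. The identity

$$
v=(-\Delta)^{-1}\big(F-\rho v_{tt}-\kappa\chi^2v_t\big)
$$

then gives $v=\mathcal S_2(a)$. Repeated use gives $v=\mathcal S_{s+2}(a)$ and the expansion. Where $F$ is negligible, each further substitution gains a factor $\epsilon$. ∎

Choose $\psi_i\in C_c^\infty(\frac12,1)$ whose third derivatives are orthonormal in $L^2(0,1)$. For $n\in\mathbb N$ and an amplitude $A\ge\epsilon$, define

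$$
f^{\rm sl}=-A\sum_{i\le n}\psi_i(\epsilon t)\Delta\phi_i,\qquad g_{ij}=-\psi_i'''(\epsilon t)\Delta\phi_j,\qquad M_{ij}(r)=\frac1{A\epsilon^2}\iint r\,g_{ij}.
$$

**Lemma 3.2.** *Let $\rho_*\in\mathcal P_*$ and $\rho,\tilde\rho\in\mathcal P$. On $(0,1/\epsilon)$, let $\rho_*u_{tt}-\Delta u$ equal either $f^{\rm sl}$ or $f^{\rm sl}+f^b$, with $\|\mathbf u(0)\|_{\mathcal X^{s_0}}\le M$. Let $h,k$ be smooth and supported in $D$, let $z\in\mathcal X^1$, and let*

$$
P_\rho w=hu_{tt},\quad\mathbf w(0)=z,\qquad P_{\tilde\rho}e=kw_{tt},\quad\mathbf e(0)=0.
$$

*Then, for small $\epsilon$ and $i,j\le n$,*

$$
\Big|M_{ij}(\chi w_t)-\int h\phi_i\phi_j\Big|\le C_n\epsilon\big(\|h\|_{-m}+\|z\|_{\mathcal X^{-N}}\big), \tag{3.1}
$$

$$
|M_{ij}(\chi e_t)|\le C_n\epsilon\|k\|_\infty\big(\|h\|_\infty+\|z\|_{\mathcal X^0}\big). \tag{3.2}
$$

*The constant $C_n$ may depend on $M$, but not on $A$ or $\epsilon$.*

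*Proof.* Solve $P_\rho^*p=-\partial_tg_{ij}$ with zero final data. By Lemma 3.1,

$$
p=-\epsilon\psi_i^{(4)}(\epsilon t)\phi_j+\mathcal S_s(\epsilon^2)\quad\text{for every }s,
$$

and $p$ is negligible for $t\le1/(2\epsilon)$. Since $\chi=1$ on the support of $g_{ij}$, integration by parts gives

$$
A\epsilon^2M_{ij}(\chi w_t)=\iint hu_{tt}p+\int_\Omega\big(\rho w_tp-\rho wp_t+\kappa\chi^2wp\big)\Big|_{t=0}. \tag{3.3}
$$

The last term is $O(\epsilon^\infty)\|z\|_{\mathcal X^{-N}}$.

Write $u=u^{\rm sl}+u^{\rm r}$, where $u^{\rm sl}$ is generated by $f^{\rm sl}$ from rest. Then $u^{\rm sl}=A\sum_l\psi_l(\epsilon t)\phi_l+\mathcal S_s(A\epsilon)$ for every $s$. Since $-\int\psi_l''\psi_i^{(4)}=\delta_{li}$,

$$
\int u_{tt}^{\rm sl}\,p\,dt=A\epsilon^2\phi_i\phi_j+O(A\epsilon^3)\quad\text{in }H^m(\Omega).
$$

To treat $u^{\rm r}$, split $p$ by a fixed time cutoff into parts supported in $t<T_b+1$ and $t>T_b$. The first part contributes $O(\epsilon^\infty)\|h\|_{-m}$ by Lemma 2.3(a). For $t>T_b$ the wave $u^{\rm r}$ is free. Hence $u^{\rm r}=\partial_t^{2l}(\rho_*^{-1}\Delta)^{-l}u^{\rm r}$, where $(\rho_*^{-1}\Delta)^{-l}u^{\rm r}$ is bounded in $\mathcal H^{2l}$ uniformly in time. Moving the time derivatives onto the second part of $p$ shows that it also contributes $O(\epsilon^\infty)\|h\|_{-m}$. As $A\ge\epsilon$, this proves (3.1).

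For (3.2), define $p$ using $\tilde\rho$, and solve $P_\rho^*\pi=kp_{tt}$ with zero final data. Then $\pi=\mathcal S_2(\epsilon^3\|k\|_\infty)$, and $\pi$ is negligible for $t\le1/(2\epsilon)$. Integrating by parts as in (3.3),

$$
A\epsilon^2M_{ij}(\chi e_t)=\iint kw_{tt}p=\iint hu_{tt}\pi+O(\epsilon^\infty)\|k\|_\infty\|z\|_{\mathcal X^0}.
$$

Here $u^{\rm sl}$ contributes $O(A\epsilon^4)\|h\|_\infty\|k\|_\infty$. The splitting above, now with $L^2$ norms, shows that $u^{\rm r}$ contributes $O(\epsilon^\infty)\|h\|_\infty\|k\|_\infty$. ∎

## 4. Bilinear parameter estimation

We now combine the two excitations.

**Theorem 4.1.** *Make the assumptions A1–A3 and fix $\kappa\ge0$. There are $T>0$, a load $f\in C_c^2((0,T)\times\omega)$, a weight $W$ and a constant $C$ such that, for every true pair $\theta_*\in\mathcal P_*\times\mathcal Z$ and all $\theta,\tilde\theta\in\mathcal K$, the noise-free residual satisfies*

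$$
\|\rho-\rho_*\|_{-m}+\|\zeta-\zeta_*\|_{\mathcal X^{-N}}\le C\|Wr(\theta)\|, \tag{4.1}
$$

$$
\big\|W\big(r(\tilde\theta)-r(\theta)-r'(\theta)(\tilde\theta-\theta)\big)\big\|\le\tfrac15\big(\|Wr(\theta)\|+\|Wr(\tilde\theta)\|\big). \tag{4.2}
$$

*In addition, one may require either of the following:*

*(i) $W=I$;*

*(ii) $\sup|f|$ is smaller than a prescribed positive number.*

*Proof.* Put $h=\rho-\rho_*$, $z=\zeta-\zeta_*$ and $w=u-\hat u$. Then $r(\theta)=\chi w_t$ and

$$
P_\rho w=hu_{tt},\qquad P_{\rho_*}w=hu_{tt}-hw_{tt},\qquad\mathbf w(0)=-z. \tag{4.3}
$$

Tildes denote the corresponding objects for $\tilde\theta$, and $k=\tilde h-h$. By (2.2) and (4.3), the remainder in (4.2) is $W\chi e_t$, where

$$
P_\rho e=k(w-\tilde w)_{tt},\qquad\mathbf e(0)=0. \tag{4.4}
$$

Set

$$
E=\|h\|_{-m}+\|z\|_{\mathcal X^{-N}},\qquad b=\|h\|_{-m-1},\qquad R=\|Wr(\theta)\|.
$$

Then $b\le CE$. Interpolation and A1 give

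$$
\|h\|_\infty^2\le C\|h\|_{-m-1}\|h\|_{2d+m+1}\le Cb,\qquad\|z\|_{\mathcal X^1}^2\le E\,\|z\|_{\mathcal X^{N+2}}. \tag{4.5}
$$

The construction has three parameters $n$, $K\ge1$ and $\epsilon$. In Parts 1 and 2 we show that, for $\epsilon$ small depending on $n$ and $K$,

$$
E\le C(R+b), \tag{4.6}
$$

$$
\|W\chi e_t\|\le C(b+\tilde b)^{1/2}(E+\tilde E)^{1/2}, \tag{4.7}
$$

$$
\sum_{i,j\le n}\Big|\int h\phi_i\phi_j\Big|\le C_n\big(R/K+\epsilon E\big). \tag{4.8}
$$

It is essential that $C$ does not depend on $n,K,\epsilon$, and that $C_n$ does not depend on $K,\epsilon$.

**Part 1: case (i).** The beams come after the probes. Take

$$
T=\epsilon^{-1}+T_b,\qquad A=K\epsilon^{-5/2},\qquad f=\epsilon^{-3}\big(f^{\rm sl}+f^b(\cdot-\epsilon^{-1})\big).
$$

By linearity we may drop the factor $\epsilon^{-3}$ and replace $\mathcal Z$ by $\epsilon^3\mathcal Z$. This leaves (4.2) unchanged and only alters the final constant in (4.1). We work with the rescaled quantities. Thus $\|\zeta_*\|_{\mathcal X^s}\le C_s\epsilon^3$, and (4.5) gives $\|z\|_{\mathcal X^1}\le C\epsilon^{3/2}E^{1/2}$.

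Split $u=u^0+u^{\rm sl}+u^b$ into the waves generated by the initial state, the probes and the beams. Split $w$ accordingly, using the first equation in (4.3) and giving the initial data to $w^0$. Split $\tilde w$ and $e$ in the same way. Write $\Sigma=\|k\|_\infty(E+\tilde E)^{1/2}$.

For the initial state, (2.1) gives

$$
\sup_t\|w_{tt}^0\|_0\le C\big(\|z\|_{\mathcal X^1}+\epsilon^2\|h\|_\infty\big)\le C\epsilon^{3/2}E^{1/2},\qquad\|e_t^0\|\le CT^{3/2}\epsilon^{3/2}\Sigma\le C\Sigma.
$$

For the probes, Lemma 3.1 gives successively $u^{\rm sl}=\mathcal S_0(A)$, $w^{\rm sl}=\mathcal S_0(A\epsilon^2E^{1/2})$ and $e^{\rm sl}=\mathcal S_0(A\epsilon^4\Sigma)$. Hence

$$
\|w_{tt}^{\rm sl}\|\le C_nK\epsilon E^{1/2},\qquad\|e_t^{\rm sl}\|\le C_nK\epsilon^2\Sigma.
$$

The beam terms vanish outside an interval of length $T_b$, so (2.1) gives $\|w_{tt}^b\|\le CE^{1/2}$ and $\|e_t^b\|\le C\Sigma$. Once $C_nK\epsilon\le1$, we obtain

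$$
\|w_{tt}\|\le CE^{1/2},\qquad\|e_t\|\le C\Sigma. \tag{4.9}
$$

Together with (4.5), this proves (4.7).

At $t=1/\epsilon$ the wave $u^{\rm sl}$ is negligible, so $\|\mathbf u(1/\epsilon)\|_{\mathcal X^{s_0}}\le1$ for small $\epsilon$. Apply Theorem 3.1 on $(1/\epsilon,T)$ and Lemma 2.3(b) on $(0,\tau)$ to the second equation in (4.3), with $G=-hw_{tt}$. They give

$$
E\le C\big(R+b+(bE)^{1/2}\big),
$$

which implies (4.6). Finally, $\|g_{ij}\|\le C_n\epsilon^{-1/2}$, so $|M_{ij}(r)|\le C_nR/K$. Now (4.8) follows from (3.1).

**Part 2: case (ii).** The beams come before the probes. First fix $\sigma>0$ so that $\sigma(1+\sup|f^b|)$ is below the prescribed number. Take

$$
T=\epsilon^{-1},\quad A=\epsilon,\quad f=\sigma(f^b+f^{\rm sl}),\quad Wr=\Big(r|_{(0,T_b)},\ \big(KM_{ij}(r)\big)_{i,j\le n}\Big).
$$

For small $\epsilon$ we have $\sup|f^{\rm sl}|\le1$, as required. Drop the factor $\sigma$ and replace $\mathcal Z$ by the fixed set $\sigma^{-1}\mathcal Z$.

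On $(0,T_b)$, the bounds (4.9) follow directly from (2.1) and (4.5). Theorem 3.1 then gives (4.6) as before. Applying (3.2) to the two source terms in (4.4) gives $K|M_{ij}(\chi e_t)|\le C_nK\epsilon\Sigma$. This proves (4.7) for small $\epsilon$. Since $|M_{ij}(r)|\le R/K$, (4.8) again follows from (3.1).

**Part 3: choice of the parameters.** Let $\mu>0$. Choose $n$ by Lemma 2.4, then $K$ large, and then $\epsilon$ small. By (4.8) we can arrange that

$$
b\le2\mu E+\mu R.
$$

If $\mu$ is small, (4.6) yields $E\le CR$ and $b\le C\mu R$, with $C$ independent of $\mu$. The first inequality is (4.1). Inserting both into (4.7) gives $\|W\chi e_t\|\le C\mu^{1/2}(R+\tilde R)$. This is (4.2) for small $\mu$. ∎

We consider two iterations. The constrained Gauss–Newton method takes any

$$
\theta_{j+1}\in\operatorname*{arg\,min}_{\theta\in\mathcal K}\big\|W\big(r(\theta_j)+r'(\theta_j)(\theta-\theta_j)\big)\big\|. \tag{4.10}
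$$

This is a convex problem, and it has a solution by compactness.

The projected BFN method, for $\kappa>0$, runs (1.2) and (2.3) with $\theta_j=(\rho_j,\zeta_j)$, forms $q=\check u-\hat u$, and sets

$$
\theta_{j+1}=\Pi\Big(\rho_j-\beta(-\Delta)^{-d}\!\int_0^T\hat u_{tt}q_t\,dt,\ \ \zeta_j+\beta\big(q(0),\rho_jq_t(0)\big)\Big). \tag{4.11}
$$

Here $\Pi$ is the nearest point projection onto $\mathcal K$ for the norm $|\cdot|$ of $\mathcal H^d\times\mathcal X^0$.

**Theorem 4.2.** *Take $T,f,W$ from Theorem 4.1. Let $\theta_*\in\mathcal P_*\times\mathcal Z$ and $0<\alpha<1$, and assume*

$$
\delta:=\|\eta\|_{H^1(0,T;L^2)}+\|\nu\|_{H^1(0,T;L^2)}\le1.
$$

*(a) If $\delta=0$, then $J'(\theta)(\theta-\theta_*)\ge\frac85J(\theta)$ on $\mathcal K$. The only $\theta\in\mathcal K$ with $J'(\theta)(\tilde\theta-\theta)\ge0$ for all $\tilde\theta\in\mathcal K$ is $\theta_*$.*

*(b) For every $\theta_0\in\mathcal K$, the iterates (4.10) satisfy*

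$$
|\theta_j-\theta_*|\le C_\alpha(2^{-j}+\delta)^\alpha.
$$

*If $\delta=0$, then also $J(\theta_{j+1})\le C_\alpha J(\theta_j)^{2\alpha}$.*

*(c) Let $\kappa>0$. There is $\beta_0>0$ such that, for $0<\beta\le\beta_0$ and every $\theta_0\in\mathcal K$, the iterates (4.11) satisfy*

$$
|\theta_j-\theta_*|\le C_{\alpha,\beta}\big(j^{-\alpha/(2-2\alpha)}+\delta^\alpha\big),\qquad j\ge1.
$$

*The constants do not depend on $\theta_*$, $\theta_0$ or the noise.*

*Proof.* By (2.1), the noise changes $y$ by $O(\delta)$ in $H^1(0,T;L^2)$. It therefore changes $r(\theta)$ and $r'(\theta)$ by $O(\delta)$, uniformly on $\mathcal K$. So (4.1) and (4.2) hold with $C\delta$ added on the right. Since $\mathcal K$ is bounded in all Sobolev norms, interpolation gives, for every $s$,

$$
\|\rho-\rho_*\|_s+\|\zeta-\zeta_*\|_{\mathcal X^s}\le C_{s,\alpha}\big(\|Wr(\theta)\|+\delta\big)^\alpha. \tag{4.12}
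$$

Taking $\tilde\theta=\theta_*$ in (4.2) gives

$$
\big\|W\big(r(\theta)-r'(\theta)(\theta-\theta_*)\big)\big\|\le\tfrac15\|Wr(\theta)\|+C\delta. \tag{4.13}
$$

(a) The inequality follows from (4.13) and $J'=2\langle Wr,Wr'\,\cdot\,\rangle$. At a stationary point it forces $J(\theta)=0$, and then $\theta=\theta_*$ by (4.1).

(b) Put $R_j=\|Wr(\theta_j)\|$. By (4.13), the minimum in (4.10) is at most $R_j/5+C\delta$. Hence (4.2) gives

$$
R_{j+1}\le\tfrac15R_j+\tfrac15(R_j+R_{j+1})+C\delta,
$$

so $R_{j+1}\le R_j/2+C\delta$. Now use (4.12).

If $\delta=0$, then (4.4), (2.1) and (4.12) also bound the left side of (4.2) by $C_\alpha(R+\tilde R)^{2\alpha}$. Repeating the argument with this bound and using $R_{j+1}\le R_j$ gives $R_{j+1}\le C_\alpha R_j^{2\alpha}$.

(c) By Lemma 2.1, (4.11) reads $\theta_{j+1}=\Pi(\theta_j-\beta\kappa\nabla J(\theta_j))$. Let $L$ bound the operator norm of $Wr'$ on $\mathcal K$, and put $\beta_0=1/(4\kappa L^2)$. We have $|\nabla J(\theta_j)|\le2LR_j$, and (4.13) gives $J'(\theta_j)(\theta_j-\theta_*)\ge R_j^2-C\delta^2$.

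Since $\Pi$ is nonexpansive, $a_j=|\theta_j-\theta_*|^2$ satisfies $a_{j+1}\le a_j-\beta\kappa R_j^2+C\delta^2$. By (4.12),

$$
a_{j+1}\le a_j-c\,a_j^{1/\alpha}+C\delta^2.
$$

As long as $c\,a_j^{1/\alpha}\ge2C\delta^2$, we have $a_{j+1}\le a_j-\frac c2a_j^{1/\alpha}$, and thus $a_j\le C'j^{-\alpha/(1-\alpha)}$. Once this condition has failed, the sequence stays below $(2C\delta^2/c)^\alpha+C\delta^2$. ∎

**Remark 4.1.** The methods (4.10) and (4.11) are variants of the hybrid iteration in [1], with the constraint $\mathcal K$ in place of the Tikhonov term. We do not prove global convergence of that iteration itself. The method (4.11) needs two wave solves per step and no sensitivity operator.

**Remark 4.2.** The gain need not be small, and the iterates may pass through trapping speeds. The absence of spurious stationary points comes from the load. Positive gain is used only to obtain the gradient from the backward observer.

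## 5. Examples

### 5.1. Admissible classes

Given positive numbers $M_0,M_1,\dots$, the sets

$$
\mathcal P=\{\rho:\ \rho|_\omega=1,\ \rho\ge1/M_0,\ \|\rho\|_{C^k}\le M_k\ \text{for all }k\},\qquad\mathcal Z=\{\zeta:\ \|\zeta\|_{\mathcal X^k}\le M_k\ \text{for all }k\}
$$

satisfy A1 and A2. For any $T_e>0$, let $\mathcal P_*$ consist of those $\rho\in\mathcal P$ whose geodesics all reach $\partial\Omega$ within time $T_e$. This set is closed, by continuous dependence of geodesics on $\rho$. Thus smoothness bounds and an escape time are the only information about the unknowns needed to design the experiment.

### 5.2. The load cannot be omitted

Let $e_1>0$ be the first Dirichlet eigenfunction, with eigenvalue $\lambda^2$. Suppose that $\chi$ vanishes on a ball, and let $\varphi\ne0$ be a small test function supported there. Put $\tilde e=e_1+\varphi$ and $\tilde\rho=-\Delta\tilde e/(\lambda^2\tilde e)$. For $f=0$, the pairs $(1,(e_1,0))$ and $(\tilde\rho,(\tilde e,0))$ both produce the output $-\lambda\sin(\lambda t)\chi e_1$ for all time. Theorem 4.1(ii) shows that an arbitrarily small load removes this familiar ambiguity.

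## Appendix A. Proof of Theorem 3.1

Embed $\overline\Omega$ in a flat torus $\mathbb T$ and extend $\rho$ by one. Lengths and inner products of vectors and covectors refer to the metric $\rho\,dx^2$, which we also use to identify them. On $L^2(\mathbb T,\rho\,dx)$, put

$$
\Lambda=(-\rho^{-1}\Delta)^{1/2},\qquad U(t)=e^{it\Lambda},\qquad|v|_s=\|(1+\Lambda)^sv\|_{L^2(\rho\,dx)}.
$$

We use the following standard facts about Fourier integral operators (FIOs); see [12] and [16, Chapters 25 and 29].

- **F1** $\Lambda$ is pseudodifferential with principal symbol $|\xi|$, and $U(t)$ is an FIO of order zero. It moves $(x,\xi)$ at unit speed along the geodesic with initial direction $-\xi$, and preserves $|\xi|$. For small $t$ its kernel has an elliptic amplitude of order zero and phase $S(t,x,\eta)-y\cdot\eta$, where $S_t=|S_x|$ and $S(0,x,\eta)=x\cdot\eta$.
- **F2** A Lagrangian solution of the wave equation keeps its order along rays, and its principal symbol solves a linear transport equation.
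- **F3** FIOs associated with canonical graphs compose, with multiplication of principal symbols. Elliptic ones have microlocal inverses. If $V$ is such an operator of order zero, with principal symbol $\sigma_V$, then $|Vh|_0\le2\sup|\sigma_V|\,|h|_0+C|h|_{-1}$.

Each estimate below involves finitely many derivatives of $\rho$, and $\mathcal P$ is bounded in $C^\infty$. The constants are therefore uniform on the neighborhoods in $\mathcal P$ on which the geometric constructions are made.

**Step 1: crossings of the rays.** Fix $\rho_0\in\mathcal P_*$, $x_0\in D$ and a unit covector $\xi_0$. Let $\gamma$ be the geodesic with $\gamma(0)=x_0$ and $\dot\gamma(0)=\xi_0$. It reaches $\partial\Omega$ in both directions. After replacing $\xi_0$ by $-\xi_0$ if necessary, there are $0<a\le a'$ with

$$
\gamma([-a,a'])\subset\Omega,\qquad\gamma(-a),\ \gamma(a')\in\omega.
$$

The *incident ray* is $(t,\gamma(t))$ for $|t|\le a$. The *reflected ray* is $(t,\gamma(-t))$ for $-a'\le t\le a$. At a time $t\in[-a,a]$ with $\gamma(t)=\gamma(-t)$, put $c(t)=\langle\dot\gamma(t),\dot\gamma(-t)\rangle$. Then

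$$
c(0)=1,\qquad-1<c(t)<1\quad\text{if }t\ne0. \tag{A.1}
$$

Indeed, if $c(t)=-1$, the geodesics $s\mapsto\gamma(s)$ and $s\mapsto\gamma(-s)$ have the same position and velocity at $s=t$. They then coincide, which is impossible at $s=0$. If $c(t)=1$ and $t\ne0$, then $\gamma$ is a closed geodesic inside $\Omega$, contrary to A3.

Since $c(t)\ne-1$, the zeros of $\gamma(t)-\gamma(-t)$ are isolated. Let $t_0=0,t_1,\dots,t_p$ be those with $\gamma(t_j)\in D$.

**Step 2: the beam.** Near $y_0=\gamma(-a)$ the metric is Euclidean. For $r_1>0$, put

$$
\varphi(x)=-a-r_1+|x-y_0+r_1\dot\gamma(-a)|.
$$

The spherical front $t=\varphi(x)$ is characteristic and contains the start of the incident ray. Continue its rays as geodesics. Their transversal Jacobi matrix along $\gamma$ is $Y=Y_1+r_1^{-1}Y_2$, where $Y_1$ and $Y_2$ have Cauchy data $(I,0)$ and $(0,I)$ at $t=-a$.

The determinant of $Y(t_j)$ is a polynomial in $r_1^{-1}$. It does not vanish at the value $i$, since then $Y^*\dot Y-\dot Y^*Y=2iI$. We can thus choose $r_1>0$ so that the front has no caustic at any $t_j$.

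Let $\chi_2\ge0$ be a smooth function with small support in $\mathbb R\times\omega$ that is positive at $(-a,y_0)$. For an integer $k\ge3$, let $v$ be the solution, starting from rest, of

$$
\rho v_{tt}-\Delta v=\chi_2(t,x)\,(t-\varphi(x))_+^k. \tag{A.2}
$$

Near the source, $v$ has a progressive wave expansion with leading term $v_0(t-\varphi)_+^{k+1}$, where

$$
(k+1)\big(2\partial_t+2\nabla\varphi\cdot\nabla+\Delta\varphi\big)v_0=\chi_2.
$$

Hence $v_0>0$ on the incident ray as it leaves the source.

For $\rho$ near $\rho_0$, the singularities of $v$ stay in a thin tube around the incident ray until slightly after time $a$. Since $a\le a'$, this tube does not meet $\partial\Omega$, so the boundary condition contributes only a smooth function. By F2, near $(t_j,\gamma(t_j))$ and modulo a smooth function,

$$
\rho^{-1}v_{ttt}=\int e^{i\sigma(t-\varphi_j(x))}A_j(t,x,\sigma)\,d\sigma. \tag{A.3}
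$$

Here $|d\varphi_j|=1$, the symbol $A_j$ has order $1-k$, and $A_0$ is elliptic at $(0,x_0)$. For $\rho=\rho_0$ we have $\varphi_j=t_j$ and $d\varphi_j=\dot\gamma(t_j)$ at the point $\gamma(t_j)$.

**Step 3: a quantity controlled by the output.** Let $\psi\in C_c^\infty(I)$ equal one on $[-a',a]$, where $I$ is a slightly larger interval containing the time support of the source. Let $B$ be a pseudodifferential operator of order zero, elliptic at $(x_0,\xi_0)$, with small conic microsupport. Define

$$
\mathcal TF=B\int\psi(t)U(-t)F(t)\,dt.
$$

As a function of time and of the input point, the kernel of $BU(-t)$ is smooth outside a thin tube around the reflected ray. Over $\operatorname{supp}\psi'$ this tube lies in $\omega$.

Let $P_\rho w=hu_{tt}+G$. Then $V=\chi_1w_t$ satisfies, on $\mathbb T$,

$$
\rho(\partial_t^2+\Lambda^2)V=hu_{ttt}+\chi_1\partial_t(G-\kappa\chi^2w_t)-[\Delta,\chi_1]\chi w_t.
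$$

Integration by parts gives

$$
\mathcal T(\partial_t^2+\Lambda^2)V=B\int(\psi''-2i\psi'\Lambda)U(-t)V\,dt.
$$

On the right we may replace $V$ by $\chi V$, up to an operator with smooth compactly supported kernel acting on $w$. Therefore, for every $N$,

$$
|\mathcal T(\rho^{-1}hu_{ttt})|_{-1}\le C\big(\|\chi w_t\|+\|G\|\big)+C_N\|w\|_{H^{-N}(I;\mathcal H^{-N})}. \tag{A.4}
$$

**Step 4: the contribution of the beam.** Choose small disjoint neighborhoods $O_j$ of the points $(t_j,\gamma(t_j))$. Then make both tubes so thin that, over a neighborhood of $D$, they intersect only inside the sets $O_j$.

The kernel of $h\mapsto\mathcal T(\rho^{-1}hv_{ttt})$ is the time integral of the product of $\psi\rho^{-1}v_{ttt}$ with the kernel of $BU(-t)$. Outside the sets $O_j$, at most one of these two factors is singular. Every covector in its wave front set has a nonzero time component, so the time integral is smooth. A partition of unity thus gives, modulo a smoothing operator,

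$$
\mathcal T(\rho^{-1}hv_{ttt})=\sum_{j=0}^pF_jh,\qquad F_j=BU(-t_j)V_j. \tag{A.5}
$$

By F1, (A.3) and $U(t_j-t)=U(t-t_j)^*$, the kernel of $V_j$ is an oscillatory integral in $(t,\sigma,\eta)$ with phase

$$
y\cdot\eta-S(t-t_j,x,\eta)+\sigma\big(t-\varphi_j(x)\big).
$$

Only directions $\eta$ near $\dot\gamma(-t_j)$ contribute to $F_j$. Where $\sigma$ is not comparable to $|\eta|$, integration by parts in $t$ gives a smooth kernel. Elsewhere we apply stationary phase in $(t,\sigma)$. The critical point is $t=\varphi_j(x)$, $\sigma=S_t$, and the Hessian determinant is $-1$. The result has an amplitude of order $1-k$ and phase $y\cdot\eta-\Phi_j(x,\eta)$, where

$$
\Phi_j(x,\eta)=S\big(\varphi_j(x)-t_j,x,\eta\big).
$$

Take $\rho=\rho_0$, $x=\gamma(t_j)$ and $\eta$ in the direction $\dot\gamma(-t_j)$. The input covector is $\xi=\partial_x\Phi_j=\eta+|\eta|\,d\varphi_j$, so

$$
\det\partial_x\partial_\eta\Phi_j=1+c(t_j)>0,\qquad|\xi|=\sqrt{2+2c(t_j)}\;|\eta|. \tag{A.6}
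$$

If the neighborhoods are small enough, each $F_j$ is therefore an FIO of order $1-k$ associated with a canonical graph. Moreover, $F_0$ is elliptic on a conic neighborhood $\Gamma$ of $(x_0,\xi_0)$.

Recall that $U(-t_j)$ preserves lengths of covectors. By (A.1) and (A.6), there is $q<1$ such that

$$
|\xi'|\le q|\xi| \tag{A.7}
$$

whenever $j\ne0$ and the canonical maps of $F_j$ and $F_0$ send $(x',\xi')$ and $(x,\xi)$, respectively, to the same point. All this holds for $\rho$ in a neighborhood of $\rho_0$. That neighborhood, $\Gamma$ and $q$ do not depend on $k$.

**Step 5: one load.** For fixed $\rho_0$, finitely many sets $\Gamma\cup(-\Gamma)$ cover the nonzero covectors over $D$. Intersect the corresponding neighborhoods of $\rho_0$. Finitely many such intersections cover $\mathcal P_*$.

This produces finitely many sources (A.2), numbered $l=1,\dots,l_0$. Translate their intervals $I$ to consecutive disjoint intervals $I_l\Subset(0,T_b)$, where $T_b\ge\tau$. Give them the orders

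$$
k_{l_0}=3,\qquad k_{l-1}=k_l+3d+4.
$$

Let $f^b$ be their sum, and require $s_0\ge k_0$.

On $I_l$ we have $u=v+\tilde u$, where $v$ is the $l$th beam. The wave $\tilde u$ contains the initial state and all earlier beams, with all their boundary reflections. It is a free wave, bounded in $\mathcal X^{k_{l-1}}$. We claim that, for every $m\ge0$,

$$
|\mathcal T(\rho^{-1}h\tilde u_{ttt})|_{k_l-1-m}\le C_m|h|_{-m-1}. \tag{A.8}
$$

Let $(\lambda_n^2,e_n)$ and $(\mu_j^2,e_j')$ be the eigenpairs of $-\rho^{-1}\Delta$ in $\Omega$ and on $\mathbb T$, with real normalized eigenfunctions. Then $\tilde u_{ttt}=\sum_{n,\pm}\alpha_n^\pm e^{\pm i\lambda_nt}e_n$, where $|\alpha_n^\pm|\le C(1+\lambda_n)^{2-k_{l-1}}$. The coefficient of $\int\psi U(-t)\rho^{-1}h\tilde u_{ttt}\,dt$ along $e_j'$ is

$$
\sum_{n,\pm}\alpha_n^\pm\,\hat\psi(\mu_j\mp\lambda_n)\int he_ne_j'\,dx.
$$

By the Leibniz rule and Sobolev embedding, the last integral is at most $C_m|h|_{-m-1}(1+\lambda_n+\mu_j)^{m+1+d}$ in modulus. The function $\hat\psi$ decays rapidly, and $\sum_n(1+\lambda_n)^{-d-1}<\infty$ by Weyl's law. So the coefficient is at most

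$$
C_m|h|_{-m-1}(1+\mu_j)^{m+2d+4-k_{l-1}}.
$$

Multiplication by $(1+\mu_j)^{k_l-1-m}$ leaves the square summable factor $(1+\mu_j)^{-d-1}$. This proves (A.8).

**Step 6: conclusion.** Fix $\rho\in\mathcal P_*$, and use the beams belonging to a neighborhood that contains it. Consider one of them, and let $\Psi$ be a pseudodifferential operator of order zero with microsupport in its cone $\Gamma$. By F3 there is an FIO $\mathcal R$ of order $k_l-1$ with $\mathcal RF_0=\Psi$ modulo smoothing. By (A.5), again modulo smoothing,

$$
\Psi h=\mathcal R\mathcal T(\rho^{-1}hu_{ttt})-\mathcal R\mathcal T(\rho^{-1}h\tilde u_{ttt})-\sum_{j\ge1}\mathcal RF_jh.
$$

Let $m\ge k_1$ and $s_0=\max(k_0,m+2)$. In the norm $|\cdot|_{-m}$, the first term is controlled by (A.4) and Lemma 2.3(b) with $n=m+1$. The second is controlled by (A.8).

The operators $\mathcal RF_j$ have order zero and do not depend on $m$. The principal symbol of $(1+\Lambda)^{-m}\mathcal RF_j(1+\Lambda)^m$ is that of $\mathcal RF_j$ multiplied by $(|\xi'|/|\xi|)^m$. By (A.7) this factor is at most $q^m$. Hence F3 gives

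$$
|\Psi h|_{-m}\le C_0q^m|h|_{-m}+C_m\big(\|\chi w_t\|+\|G\|+|h|_{-m-1}\big), \tag{A.9}
$$

where $C_0$ depends on neither $m$ nor $M$.

Define $\overline\Psi v=\overline{\Psi\bar v}$, whose microsupport lies in $-\Gamma$. Since $h$ is real, $\overline\Psi h$ also satisfies (A.9). Choose the operators $\Psi$ so that the sum of all $\Psi+\overline\Psi$ has principal symbol one over a neighborhood of $D$. Adding the estimates gives (A.9) with $h$ in place of $\Psi h$, with new constants $C_0$ and $q<1$. These are uniform on $\mathcal P_*$ and independent of $m$.

Choose $m$ with $C_0q^m\le\frac12$ and absorb the first term. This bounds $\|h\|_{-m}$, and Lemma 2.3(b) bounds $\mathbf w(0)$. ∎

## References

[1] A. Aalto. Iterative observer-based state and parameter estimation for linear systems. arXiv:1609.06959.

[2] A. Aalto. Output error minimizing back and forth nudging method for initial state recovery. *Systems Control Lett.* 94, 2016.

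[3] D. Auroux and J. Blum. Back and forth nudging algorithm for data assimilation problems. *C. R. Math. Acad. Sci. Paris* 340, 2005.

[4] C. Bardos, G. Lebeau and J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.* 30, 1992.

[5] L. Baudouin, M. de Buhan and S. Ervedoza. Global Carleman estimates for waves and applications. *Comm. Partial Differential Equations* 38, 2013.

[6] L. Baudouin, M. de Buhan, S. Ervedoza and A. Osses. Carleman-based reconstruction algorithm for waves. *SIAM J. Numer. Anal.* 59, 2021.

[7] G. Beylkin. Imaging of discontinuities in the inverse scattering problem by inversion of a causal generalized Radon transform. *J. Math. Phys.* 26, 1985.

[8] C. Bunks, F. Saleck, S. Zaleski and G. Chavent. Multiscale seismic waveform inversion. *Geophysics* 60, 1995.

[9] A. P. Calderón. On an inverse boundary value problem. *Seminar on Numerical Analysis and its Applications to Continuum Physics*, Rio de Janeiro, 1980.

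[10] L. Chen, Y. Jiang, H. Liu, L. Tao and S. Zheng. Recovering evolution equations from a single finite-time passive boundary observation. arXiv:2612.41718.

[11] M. de Hoop, L. Qiu and O. Scherzer. Local analysis of inverse problems: Hölder stability and iterative reconstruction. *Inverse Problems* 28, 2012.

[12] J. J. Duistermaat and L. Hörmander. Fourier integral operators II. *Acta Math.* 128, 1972.

[13] P. Gérard. Microlocal defect measures. *Comm. Partial Differential Equations* 16, 1991.

[14] M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* 72, 1995.

[15] T. Helin, M. Lassas and L. Oksanen. An inverse problem for the wave equation with one measurement and the pseudorandom source. *Anal. PDE* 5, 2012.

[16] L. Hörmander. *The Analysis of Linear Partial Differential Operators IV*. Springer, 1985.

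[17] M. V. Klibanov, J. Li, T. Niu and V. G. Romanov. Global convergence for an n-dimensional coefficient inverse problem for a wave-like equation with a single location of the point source. arXiv:2603.27729.

[18] M. M. Lavrent'ev. On an inverse problem for the wave equation. *Dokl. Akad. Nauk SSSR* 157, 1964.

[19] S. Liu and L. Oksanen. A Lipschitz stable reconstruction formula for the inverse problem for the wave equation. arXiv:1210.1094.

[20] S. Ma and Q. Zhai. Lipschitz stability in the simultaneous recovery of wave speed and initial source. arXiv:2609.30767.

[21] P. Moireau, D. Chapelle and P. Le Tallec. Joint state and parameter estimation for distributed mechanical systems. *Comput. Methods Appl. Mech. Engrg.* 197, 2008.

[22] Rakesh. A linearised inverse problem for the wave equation. *Comm. Partial Differential Equations* 13, 1988.

[23] K. Ramdani, M. Tucsnak and G. Weiss. Recovering the initial state of an infinite-dimensional system using observers. *Automatica* 46, 2010.

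[24] P. Stefanov and G. Uhlmann. Linearizing non-linear inverse problems and an application to inverse backscattering. *J. Funct. Anal.* 256, 2009.

[25] P. Stefanov and G. Uhlmann. Instability of the linearized problem in multiwave tomography of recovery both the source and the speed. arXiv:1211.6217.

[26] P. Stefanov, G. Uhlmann and A. Vasy. On the stable recovery of a metric from the hyperbolic DN map with incomplete data. arXiv:1505.02853.

[27] Stability estimates for inverse acoustic scattering problems from multifrequency far-field data in three dimensions. Preprint, arXiv:2612.47961.
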